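# Sharp estimates for gap functions and approximate solutions of generalized vector quasivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak solution of a generalized vector quasivariational inequality may use a different operator for each test point, whereas a solution must use a single one. For continuous cone-convex data with compact convex values, it is determined how far below zero the gap function can lie at a weak solution. The answer is exact for every closed pointed convex cone with interior and every number $n$ of variables. Relative to the spread of the operator value, the best constant is a one-sided Jung constant of the cone. Relative to the size of the data, it is given by an $n$-point version of Minkowski's asymmetry. For the orthant in $\mathbb R^l$ both equal $1-1/\min\{n,l\}$. For normalized linear data in a Banach space, one bound below $1$ serves all cones if and only if the space is B-convex. An existence theorem of Long and Huang is shown to fail even for compact convex operator values, and an optimal approximate version is proved for such values.

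*MSC:* primary 49J40; secondary 49K35, 52A40, 46B07.

*Keywords:* generalized vector quasivariational inequality, gap function, minimax gap, Jung constant, Minkowski asymmetry.

## 1. Introduction

Vector variational inequalities go back to Giannessi [1980]. When the operator is set-valued, there are two notions of solution (see, for example, [Konnov and Yao 1997]). A *solution* requires one operator $t$ that works for all test points $y$. A *weak solution* allows $t$ to depend on $y$. For scalar convex problems with compact convex operator values, the minimax theorem shows that the two notions agree.

Gap functions for set-valued problems were constructed by Yang and Yao [2002] and Li and He [2005]; see also [Mastroeni et al. 2009] for quasi-equilibrium problems. Long and Huang [2008] treated quasivariational inequalities, and both notions occur in their paper. Their max–min–max gap function $\varphi\le0$ vanishes exactly at solutions. The proof of their existence theorem produces a weak solution, and then interchanges the two quantifiers in its last step. This leads to a question that does not seem to have been considered: *how negative can $\varphi$ be at a weak solution?*

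We answer it for continuous cone-convex data with compact convex values. Let $\delta$ measure the spread of the operator value and $M$ the size of the data. At a weak solution in $n$ variables we prove
$$\varphi\ge-J_n\,\delta\qquad\text{and}\qquad\varphi\ge-(1-1/N_n)\,M,$$
where $J_n$ and $N_n$ are geometric constants of the ordering cone with a chosen interior point (Theorem 2.1). Both constants are optimal for every cone and every $n$, already for linear problems on a ball (Theorem 2.2). The first is optimal for each norm on the decision space. The second is the worst case over all norms, and for linear problems a bound below $1$ that is uniform over all cones characterizes B-convex spaces (Theorem 2.3). In Section 3 we disprove [Long and Huang 2008, Theorem 3.1] and, for the data just described, replace it by an optimal approximate existence theorem.

The closest earlier result that we know comes from game theory. The number $\varphi$ is the value of a team, in the sense of von Stengel and Koller [1997], in which one member chooses the operator and the other chooses weights for the criteria. Weak solutions correspond to letting the members correlate. For two members with $l$ actions each and nonnegative payoffs, Basilico et al. [2017] showed that correlation multiplies the value by at most $l$, and that this is sharp. That is essentially our second inequality for the orthant when $n\ge l$. Asymmetry of a convex set was used in a related way by Bertsimas et al. [2011] to compare static and adaptive decisions. The identity in Proposition 2.1(a) is due, in finite dimensions, to Matsumoto and Kimura [2018], and $J_n$ is a one-sided analogue of the self-Jung constant studied by Amir [1985]. To our knowledge, the Jung estimate, the exact dependence on the cone and the dimension, and the characterization of B-convexity are new.

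## 2. Gap function estimates for generalized vector quasivariational inequalities

Throughout, $X$ and $Y\ne\{0\}$ are real Hausdorff topological vector spaces, $C\subset Y$ is a closed convex pointed cone, and $e\in\operatorname{int}C$. Put
$$\xi(v)=\min\{r\in\mathbb R: re-v\in C\},\qquad \|v\|_e=\max\{\xi(v),\xi(-v)\},$$
$$\Lambda=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}.$$
The following facts are standard (see [Göpfert et al. 2003]). The function $\xi$ is continuous, sublinear and nondecreasing for the order of $C$, and $\xi(v)<0$ exactly when $v\in-\operatorname{int}C$. The set $\Lambda$ is convex and weak\* compact, and $\xi(v)=\max_{\lambda\in\Lambda}\lambda(v)$. Finally, $\|\cdot\|_e$ is a continuous norm that equals $\xi$ on $C$.

Let $E\subset X$, and let $K:E\to2^E$, $T:E\times E\to2^{L(X,Y)}$, $\eta:E\times E\to X$ and $h:E\times E\to Y$ be given. Write
$$S=\{x\in E:x\in K(x)\},\qquad f_x(t,y)=\langle t,\eta(y,x)\rangle+h(y,x).$$
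A point $x\in S$ is called

(I) a *solution* if there is $t\in T(x,x)$ with $f_x(t,y)\notin-\operatorname{int}C$ for all $y\in K(x)$;

(II) a *weak solution* if for each $y\in K(x)$ there is $t\in T(x,x)$ with $f_x(t,y)\notin-\operatorname{int}C$.

We say that **condition (A)** holds at $x\in S$ if:

- $K(x)$ is compact and convex;
- $T(x,x)$ is nonempty, convex, and compact in some Hausdorff vector topology of $L(X,Y)$;
- $f_x$ is continuous on $T(x,x)\times K(x)$, and each $f_x(t,\cdot)$ is $C$-convex and vanishes at $x$.

Under (A), with $t,t'$ ranging over $T(x,x)$ and $y$ over $K(x)$, define
$$\varphi(x)=\max_t\min_y\xi(f_x(t,y)),\qquad \psi(x)=\min_y\max_t\xi(f_x(t,y)),$$
$$\delta(x)=\max_{t,t',y}\|f_x(t,y)-f_x(t',y)\|_e,\qquad M(x)=\max_{t,y}\xi(-f_x(t,y)).$$
Then $-M\le\varphi\le\psi\le0$. The zeros of $\varphi$ are the solutions, and the zeros of $\psi$ are the weak solutions.

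**Remark 2.1.** For $C=\mathbb R^l_+$ and $e=(1,\dots,1)$ we have $\xi(v)=\max_iv_i$, so $\varphi$ is the gap function (7) of [Long and Huang 2008].

**Definition 2.1.** For a nonempty finite set $A\subset Y$ let
$$r(A)=\min_{z\in\operatorname{co}A}\ \max_{a\in A}\xi(a-z).$$
For $1\le n<\infty$ put
$$J_n=\sup\{r(A):|A|\le n,\ \operatorname{diam}A\le1\},\qquad N_n=\sup\Big\{\sum_{j=1}^n\|c_j\|_e: c_j\in C,\ \sum_{j=1}^nc_j=e\Big\},$$
where the diameter refers to $\|\cdot\|_e$. Set $J_\infty=\sup_nJ_n$ and $N_\infty=\sup_nN_n$, with $1/\infty=0$.

Both sequences are nondecreasing. Taking the barycenter for $z$ gives $0\le J_n\le1-1/n$, and clearly $1\le N_n\le n$. Moreover,
$$\sum_{j=1}^k\|c_j\|_e\le N_k\Big\|\sum_{j=1}^kc_j\Big\|_e\qquad(c_j\in C).\tag{1}$$
Indeed, if the sum has norm $1$, then $e-\sum c_j\in C$, and adding this vector to $c_1$ does not decrease $\|c_1\|_e$.

Besides Helly's theorem, we use two classical results.

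**Lemma 2.1** ([Fan 1953]). *Let $P$ be a nonempty compact convex set and $Q$ a nonempty convex set. If $g:P\times Q\to\mathbb R$ is concave and upper semicontinuous in the first variable and convex in the second, then $\max_P\inf_Qg=\inf_Q\max_Pg$.*

**Lemma 2.2** (Fenchel and Bunt; see [Hiriart-Urruty and Lemaréchal 2001]). *If $W\subset\mathbb R^n$ is connected, $n\ge1$, then each point of $\operatorname{co}W$ is a convex combination of at most $n$ points of $W$.*

Let $\Delta_k$ be the set of probability vectors in $\mathbb R^k$. For $A=\{a_1,\dots,a_k\}$, apply Lemma 2.1 to the compact convex set of tuples $(\pi_j\lambda_j)_{j\le k}$ with $\pi\in\Delta_k$ and $\lambda_j\in\Lambda$. It yields such a tuple with
$$\sum_j\pi_j\lambda_j(a_j-z)\ge r(A)\qquad\text{for all }z\in\operatorname{co}A.\tag{2}$$

**Definition 2.2.** A *certificate of length $k$ and level $\alpha$* at $x$ consists of $\pi\in\Delta_k$ and pairs $(\lambda_j,t_j)\in\Lambda\times T(x,x)$ such that
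$$\sum_{j=1}^k\pi_j\lambda_j(f_x(t_j,y))\ge\alpha\qquad\text{for all }y\in K(x).$$

**Lemma 2.3.** *Let (A) hold at $x$, and let $\dim K(x)\le n$, where $1\le n\le\infty$. Put $m=n$ if $x$ is a weak solution or if every $f_x(t,\cdot)$ is affine, and $m=n+1$ otherwise. For each $\varepsilon>0$ there is a certificate of level $\psi(x)-\varepsilon$ and of finite length at most $m$.*

*Proof.* Write $K=K(x)$ and $\Omega=\Lambda\times T(x,x)$. For $p=(\lambda,t)\in\Omega$ let $g_p(y)=\lambda(f_x(t,y))$. The space $\Omega$ is compact and connected. Since $|\lambda(v)|\le\|v\|_e$, the function $g_p(y)$ is jointly continuous. It is convex in $y$, and $g_p(x)=0$. By Lemma 2.1, any $k$ pairs with $\max_jg_{p_j}\ge\alpha$ on $K$ give a certificate of length $k$ and level $\alpha$.

The compact convex sets $\{y\in K:g_p(y)\le\psi(x)-\varepsilon\}$ have empty intersection. Hence finitely many of them do, and by Helly's theorem $n+1$ of them do if $n<\infty$.

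It remains to obtain length $n<\infty$ in the two special cases. The case $K=\{x\}$ is trivial. So we may assume that $x=0$ and that $K$ spans $\mathbb R^n$.

If every $f_x(t,\cdot)$ is affine, the $g_p$ form a compact connected set $U$ of linear functionals on $\mathbb R^n$. By Lemma 2.1, some element of $\operatorname{co}U$ is at least $\psi(x)$ on $K$. Lemma 2.2 finishes this case.

Now let $\psi(x)=0$. The sets $O_p=\{y\in\operatorname{int}K:g_p(y)<0\}$ are open and convex, and they omit $0$. It suffices to find at most $n$ of them with empty intersection, because then $\max_jg_{p_j}\ge0$ on $\operatorname{int}K$ and hence on $K$. We may assume that no $O_p$ is empty. Put
$$W_p=\{w\in\mathbb R^n:|w|=1,\ w\cdot y\ge0\text{ for all }y\in O_p\}.$$
This set is nonempty by separation. It is connected, since it consists of the unit vectors of a convex cone containing no line. The graph of $p\mapsto W_p$ is closed, because $\{p:y\in O_p\}$ is open for each $y$. A compact graph with nonempty connected fibers over a connected base is connected. Thus $W=\bigcup_pW_p$ is compact and connected.

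Suppose that $0\notin\operatorname{co}W$, and choose $d$ with $w\cdot d>0$ on $W$. The ray $\{\tau d:\tau>0\}$ meets each $O_p$, for otherwise separation would give $w\in W_p$ with $w\cdot d\le0$. By convexity and $g_p(0)=0$, the inequality $g_p(\tau d)<0$ persists when $\tau>0$ is decreased. By compactness of $\Omega$, one $\tau$ with $\tau d\in K$ works for all $p$. This gives $\psi(x)<0$, a contradiction.

Hence $0\in\operatorname{co}W$. By Lemma 2.2, $0$ is a convex combination of at most $n$ vectors $w_j\in W_{p_j}$. Since $w_j\cdot y>0$ on the open set $O_{p_j}$, these sets have no common point. □

**Lemma 2.4.** *Let (A) hold at $x$, and suppose that there is a certificate of length $k$ and level $\alpha$. Then, for every $M'\ge M(x)$,*
$$\varphi(x)\ge\alpha-J_k\delta(x)\qquad\text{and}\qquad N_k\,(M'+\varphi(x))\ge M'+\alpha.$$

*Proof.* Let $\mathcal A$ be the convex set of all $a\in Y^k$ with $\|a_i-a_j\|_e\le\delta(x)$ for all $i,j$. On $\Delta_k\times\mathcal A$ consider the biaffine function
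$$G(\mu,a)=\sum_j\pi_j\lambda_j\Big(a_j-\sum_i\mu_ia_i\Big).$$
By the definition of $J_k$, we have $\min_\mu G(\mu,a)\le J_k\delta(x)$ for each $a$. Lemma 2.1, applied to $-G$, gives one $\mu$ with $G(\mu,a)\le J_k\delta(x)$ for all $a\in\mathcal A$.

Put $t=\sum\mu_it_i$ and $\bar\lambda=\sum\pi_j\lambda_j$. For $y\in K(x)$, take $a_j=f_x(t_j,y)$. Since $f_x$ is affine in $t$,
$$\xi(f_x(t,y))\ge\bar\lambda(f_x(t,y))=\sum_j\pi_j\lambda_j(a_j)-G(\mu,a)\ge\alpha-J_k\delta(x).$$
This proves the first inequality.

For the second, put $t=\sum\pi_jt_j$ and $c_j=f_x(t_j,y)+M'e\in C$. By (1),
$$N_k\big(M'+\xi(f_x(t,y))\big)=N_k\Big\|\sum_j\pi_jc_j\Big\|_e\ge\sum_j\pi_j\|c_j\|_e\ge\sum_j\pi_j\lambda_j(c_j)\ge M'+\alpha.\qquad\square$$

**Theorem 2.1.** *Let (A) hold at $x\in S$, and let $n$ and $m$ be as in Lemma 2.3. Then*
$$\psi(x)-\varphi(x)\le\min\big\{J_m\,\delta(x),\ (1-1/N_m)(M(x)+\psi(x))\big\}.$$
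*In particular, if $x$ is a weak solution, then*
$$\varphi(x)\ge-\min\{J_n\,\delta(x),\ (1-1/N_n)M(x)\}.\tag{3}$$

*Proof.* Combine Lemmas 2.3 and 2.4, use the monotonicity of $J_k$ and $N_k$ and the inequality $M+\varphi\ge0$, and let $\varepsilon\to0$. □

We next show that both constants in (3) are optimal. Let $X$ be a finite-dimensional normed space and $T_0\subset L(X,Y)$ a polytope. The *linear problem* for $(X,T_0)$ is given by
$$E=K(x)=B_X,\qquad T\equiv T_0,\qquad \eta(y,x)=y-x,\qquad h=0,$$
where $B_X$ is the closed unit ball. It satisfies (A), and Lemma 2.1 gives
$$\varphi(0)=-\min\{\|\lambda\circ t\|:\lambda\in\Lambda,\ t\in T_0\}.\tag{4}$$
The origin is a weak solution whenever some convex combination of the functionals $\lambda\circ t$ vanishes.

**Theorem 2.2.** *Let $(Y,C,e)$ be arbitrary, $1\le n<\infty$ and $\varepsilon>0$.*

(a) *For every $n$-dimensional normed space $X$ there is a linear problem for which $0$ is a weak solution, $\delta(0)\le1$ and $\varphi(0)\le-J_n+\varepsilon$.*

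(b) *For some $n$-dimensional normed space $X$ there is a linear problem for which $0$ is a weak solution, $\|t(d)\|_e\le\|d\|$ for all $t\in T_0$ and $d\in X$, and $\varphi(0)\le-(1-1/N_n)+\varepsilon$. In particular, $M(0)\le1$.*

*Proof.* For $n=1$ take $T_0=\{0\}$. Let $n\ge2$.

(a) Choose $A=\{a_1,\dots,a_n\}$, with repetitions allowed, of diameter at most $1$ and with $r=r(A)>J_n-\varepsilon/2$. After a translation, $a_n=0$. Take $\pi$ and $\lambda_j$ from (2), and put $\bar\lambda=\sum\pi_j\lambda_j$ and $\beta=\sum\pi_j\lambda_j(a_j)$. Then
$$\beta-\bar\lambda(a)\ge r\qquad\text{for all }a\in\operatorname{co}A.\tag{5}$$

Choose $d^0\in X$ and $w_0\in X^*$ with $\|d^0\|=\|w_0\|=w_0(d^0)=1$. Let $w_1,\dots,w_{n-1}$ be a basis of the annihilator of $d^0$. For $L>0$ define $T_0=\{t_a:a\in\operatorname{co}A\}$, where
$$t_a(d)=w_0(d)(a-\beta e)+L\sum_{i=1}^{n-1}w_i(d)\big(a_i-\bar\lambda(a_i)e\big).$$
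The second term does not depend on $a$, so $\delta(0)\le1$. Also $\sum_j\pi_j\lambda_j\circ t_{a_j}=0$, so $0$ is a weak solution.

Let $\lambda\in\Lambda$ and $a\in\operatorname{co}A$. Put $\sigma_i=(\lambda-\bar\lambda)(a_i)$ and $\sigma=\max_i|\sigma_i|$. Then
$$\lambda\circ t_a=(\lambda(a)-\beta)w_0+L\sum_{i<n}\sigma_iw_i.$$
Since $|\lambda(a)-\bar\lambda(a)|\le\sigma$, evaluation at $d^0$ and (5) give $\|\lambda\circ t_a\|\ge r-\sigma$. Since $w_0,\dots,w_{n-1}$ is a basis of $X^*$, we also have $\|\lambda\circ t_a\|\ge L\kappa\sigma$, where $\kappa>0$ depends only on this basis. Therefore
$$\|\lambda\circ t_a\|\ge \frac{L\kappa}{1+L\kappa}\,r.$$
For large $L$, the assertion follows from (4).

(b) Choose $c_1,\dots,c_n\in C$ with sum $e$ such that $N=\sum\|c_j\|_e$ satisfies $1/N\le1/N_n+\varepsilon$. We may assume that no $c_j$ vanishes, since a nonzero term can be split into equal parts. Put
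$$b_j=c_j/\|c_j\|_e,\qquad \pi_j=\|c_j\|_e/N,$$
and choose $\lambda_j\in\Lambda$ with $\lambda_j(b_j)=1$. Give
$$X=\Big\{(d_0,d_1,\dots,d_n)\in\mathbb R^{n+1}:\sum_{j=1}^n\pi_jd_j=0\Big\}$$
the maximum norm, and let $T_0=\operatorname{co}\{t_1,\dots,t_n\}$, where
$$t_j(d)=d_jb_j+d_0(e-b_j).$$
Both $b_j$ and $e-b_j$ lie in $C$, so $\|t_j(d)\|_e\le\|d\|$. Moreover, $\lambda_j(t_j(d))=d_j$. Hence $\sum\pi_j\lambda_j\circ t_j=0$ on $X$, and $0$ is a weak solution.

Let $t=\sum\mu_jt_j$ with $\mu\in\Delta_n$, let $\lambda\in\Lambda$, and put $\omega_j=\mu_j\lambda(b_j)\ge0$. Then $\sum\omega_j\le1$ and
$$\lambda(t(d))=\Big(1-\sum_j\omega_j\Big)d_0+\sum_j\omega_jd_j.$$
The dual of $X$ is the quotient of $\ell_1^{n+1}$ by the line through $(0,\pi)$. Thus
$$\|\lambda\circ t\|=1-\sum_j\omega_j+\min_{s\ge0}\sum_j|\omega_j-s\pi_j| =\min_{s\ge0}\Big(1+s-2\sum_j\min\{\omega_j,s\pi_j\}\Big).$$
Negative $s$ can be omitted because $\omega_j\ge0$. Now $\omega_j\pi_j=\mu_j\lambda(c_j)/N$ and $\sum\lambda(c_j)=1$. By the Cauchy–Schwarz inequality,
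$$\sum_j\min\{\omega_j,s\pi_j\}\le\sqrt{s/N}\,\sum_j\sqrt{\mu_j\lambda(c_j)}\le\sqrt{s/N}.$$
Consequently,
$$\|\lambda\circ t\|\ge\min_{s\ge0}\big(1+s-2\sqrt{s/N}\big)=1-1/N,$$
and (4) completes the proof. □

Letting $n\to\infty$ shows that (3) is also optimal when the dimension is unrestricted.

We now compute the constants. The *Minkowski asymmetry* $s(\Lambda)$ is the infimum of all $s\ge0$ such that $\lambda_0-\Lambda\subset s(\Lambda-\lambda_0)$ for some $\lambda_0\in\Lambda$. It is classical that $s(\Lambda)\le\dim\Lambda$ [Grünbaum 1963].

**Proposition 2.1.**

(a) *$N_\infty=1+s(\Lambda)$.*

(b) *If $\dim Y\ge2$, then $J_2=1/2$ and $N_2=2$.*

(c) *Let $\dim Y=l<\infty$ and $k=\min\{n,l\}$. Then $J_n=J_k\le1-1/k$ and $N_n\le k$. Equality holds in both bounds for $C=\mathbb R^l_+$ and $e=(1,\dots,1)$.*

(d) *For the Lorentz cone $\{(v_0,v')\in\mathbb R\times\mathbb R^{l-1}:v_0\ge|v'|\}$, with $l\ge2$, $e=(1,0)$ and $k=\min\{n,l\}$,*
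$$J_n=\sqrt{\frac{k-1}{2k}},\qquad N_n=\min\{n,2\}.$$

*Proof.* (a) The inclusion defining $s(\Lambda)$ says that $(1+s)\lambda_0-\lambda$ is nonnegative on $C$ for every $\lambda\in\Lambda$. Equivalently, $\|c\|_e\le(1+s)\lambda_0(c)$ on $C$. This implies $N_\infty\le1+s$. Conversely, let $N_\infty<\infty$. By (1), $\xi\ge1/N_\infty$ on $\operatorname{co}\{c\in C:\|c\|_e=1\}$. Lemma 2.1 gives $\lambda_0\in\Lambda$ with $\lambda_0\ge1/N_\infty$ on this set, so $s(\Lambda)\le N_\infty-1$.

(b) For $a\notin\mathbb Re$, pointedness gives $\xi(a)+\xi(-a)>0$. After adding a multiple of $e$ and rescaling, $\xi(a)=\xi(-a)=1$. Then $r(\{0,a\})=1/2$, and the vectors $(e\pm a)/2$ lie in $C$ and have norm $1$.

(c) Let $A$ be finite with diameter at most $1$. Consider the convex sets $\operatorname{co}A$ and $a-J_le+C$ for $a\in A$. Finitely many translates of $C$ always meet. By the definition of $J_l$, any $l$ of these translates have a common point in $\operatorname{co}A$. Helly's theorem now gives $r(A)\le J_l$, so $J_n=J_k$. The bound on $N_n$ follows from (a) and $N_n\le n$.

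For the orthant, let $A$ consist of $k$ coordinate vectors, and let the $c_j$ be the indicator vectors of a partition of the coordinates into $k$ blocks.

(d) Here $\xi(v)=v_0+|v'|$ and $\|v\|_e=|v_0|+|v'|$. The set $\Lambda$ is a ball, so (a) and (b) give $N_n$. Let $A=\{a_1,\dots,a_k\}$ have diameter at most $1$, and use (2) with $z=\sum\pi_ja_j$. The zeroth coordinates cancel, and
$$r(A)\le\sum_j\pi_j|a_j'-z'|\le\Big(\frac12\sum_{i,j}\pi_i\pi_j|a_i'-a_j'|^2\Big)^{1/2}\le\sqrt{\frac{k-1}{2k}}.$$
Equality holds for the $k$ vertices of a regular simplex of edge $1$ in $\{0\}\times\mathbb R^{l-1}$. By (c), this determines $J_n$. □

Theorem 2.2(a) holds for every norm, but part (b) uses a special one. To study a fixed Banach space $X$, let $\gamma(X)\in[0,1]$ be the supremum of $-\varphi(x)$ over all $(Y,C,e)$ and all weak solutions $x$ of problems that satisfy (A) at $x$ and
$$\eta(y,x)=y-x,\quad h=0,\quad K(x)\subset x+B_X,\quad \|t(d)\|_e\le\|d\|\ \ (t\in T(x,x),\ d\in X).$$

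A Banach space is *B-convex* if it does not contain $(1+\varepsilon)$-isomorphic copies of $\ell_1^k$ for all $k$ and all $\varepsilon>0$. A space is B-convex if and only if its dual is [Giesy 1966], and if and only if it has Rademacher type $p$ for some $p>1$ [Pisier 1973].

**Theorem 2.3.** *A Banach space $X$ satisfies $\gamma(X)<1$ if and only if it is B-convex. For a Hilbert space, $\gamma(X)\le(2+\sqrt2)/4$.*

*Proof.* Suppose that $X^*$ has type $p>1$ with constant $\tau$. We shorten certificates by Maurey's sampling argument [Pisier 1981]. Take a certificate of level $-\varepsilon$ from Lemma 2.3, and put $u_j=\lambda_j\circ t_j\in B_{X^*}$. Draw $q$ indices $j_1,\dots,j_q$ independently according to $\pi$. Symmetrization and the type inequality give
$$\mathbb E\,\Big\|\frac1q\sum_{i=1}^qu_{j_i}-\sum_j\pi_ju_j\Big\|\le\rho_q:=2\tau q^{1/p-1}.$$
Hence some sample, with equal weights, is a certificate of length $q$ and level $-\varepsilon-\rho_q$. Fix $q$ with $\rho_q<1$. Lemma 2.4, with $M'=1$ and $N_q\le q$, yields
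$$\gamma(X)\le1-(1-\rho_q)/q<1.$$
In a Hilbert space, computing the variance allows $\rho_q=q^{-1/2}$. The choice $q=2$ gives the stated bound.

Suppose now that $X$ is not B-convex, and fix $k$ and $\varepsilon\in(0,1/2)$. There are $w_0,\dots,w_k\in B_{X^*}$ with $\|\sum\alpha_iw_i\|\ge(1-\varepsilon)\sum|\alpha_i|$ for all real $\alpha_i$. By compactness of the unit sphere of $\ell_1^{k+1}$, their restrictions to a suitable finite-dimensional subspace $X_0$ satisfy the same inequality with $1-2\varepsilon$.

Take $C=\mathbb R^k_+$ and $e=(1,\dots,1)$. For $1\le j\le k$ put
$$v_j=\frac12\Big(w_j-\frac1k\sum_{i=1}^kw_i\Big)\in B_{X^*}.$$
Let $t_j$ have $j$-th component $v_j$ and all other components $w_0$. Use the constraint set $B_{X_0}$ and the operator value $\operatorname{co}\{t_1,\dots,t_k\}$. Since $\sum v_j=0$, the origin is a weak solution.

For $t=\sum\mu_jt_j$ and $\lambda\in\Lambda=\Delta_k$, put $\omega_j=\mu_j\lambda_j$ and $\bar\omega=\frac1k\sum\omega_j\le1/k$. Then
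$$\lambda\circ t=\Big(1-\sum_j\omega_j\Big)w_0+\frac12\sum_j(\omega_j-\bar\omega)w_j.$$
The absolute values of these coefficients sum to
$$1-\sum_j\min\{\omega_j,\bar\omega\}\ge1-\sqrt{\bar\omega}\sum_j\sqrt{\mu_j\lambda_j}\ge1-k^{-1/2}.$$
Formula (4) on $X_0$ gives $\gamma(X)\ge(1-2\varepsilon)(1-k^{-1/2})$. Therefore $\gamma(X)=1$. □

**Remark 2.2.** We do not claim that the Hilbert space bound is optimal, nor that the case $m=n+1$ of Theorem 2.1 is.

## 3. Existence theorems for approximate solutions

The cone may now vary with the point. For each $x\in E$, let $C(x)$ be a closed convex pointed cone and $e(x)\in\operatorname{int}C(x)$. All notions of Section 2 at $x$ are formed with this pair, and we write $J_n(x)$ and $N_n(x)$ for the constants.

**Lemma 3.1** ([Browder 1968]). *Let $E$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $\Phi:E\to2^E$ has nonempty convex values and every $\Phi^{-1}(y)=\{x:y\in\Phi(x)\}$ is open in $E$, then $\Phi$ has a fixed point.*

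**Theorem 3.1.** *Let $E$ be nonempty, compact and convex, with $\dim E\le n$, where $1\le n\le\infty$. Suppose that:*

(i) *$K$ has nonempty convex values, every $K^{-1}(y)$ is open in $E$, and $S$ is closed;*

(ii) *condition (A) holds at every $x\in S$;*

(iii) *for each $y\in E$, the set of $x\in E$ such that $f_x(t,y)\notin-\operatorname{int}C(x)$ for some $t\in T(x,x)$ is closed.*

*Then there are $x^*\in S$ and $t^*\in T(x^*,x^*)$ such that*
$$\langle t^*,\eta(y,x^*)\rangle+h(y,x^*)+\theta\,e(x^*)\notin-\operatorname{int}C(x^*)\qquad\text{for all }y\in K(x^*),$$
*where*
$$\theta=\min\{J_n(x^*)\,\delta(x^*),\ (1-1/N_n(x^*))\,M(x^*)\}.$$

*Proof.* We first find a weak solution, by the argument of [Long and Huang 2008] in fixed point form. Put
$$P(x)=\{y\in E:f_x(t,y)\in-\operatorname{int}C(x)\text{ for all }t\in T(x,x)\}.$$
Let $\Phi(x)=K(x)\cap P(x)$ for $x\in S$, and $\Phi(x)=K(x)$ otherwise. By (i) and (ii), $\Phi$ has convex values and no fixed point. By (i) and (iii), the set
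$$\Phi^{-1}(y)=K^{-1}(y)\cap\big((E\setminus S)\cup P^{-1}(y)\big)$$
is open. Lemma 3.1 therefore gives $x^*$ with $\Phi(x^*)=\varnothing$. By (i), $x^*\in S$, so $x^*$ is a weak solution.

Now (3) gives $\varphi(x^*)\ge-\theta$. Take for $t^*$ an operator that attains the maximum defining $\varphi(x^*)$. □

A better choice of $x^*$ cannot improve either constant.

**Theorem 3.2.** *Let $(Y,C,e)$ be arbitrary, $1\le n<\infty$ and $\varepsilon>0$. Each of the following occurs for a problem in $n$ variables, with the constant cone $C$ and $K(x)=E$, that satisfies the hypotheses of Theorem 3.1:*

(a) *$\delta(x)\le1$ and $\varphi(x)\le-J_n+\varepsilon$ for all $x\in E$;*

(b) *$M(x)\le1$ and $\varphi(x)\le-(1-1/N_n)+\varepsilon$ for all $x\in E$.*

*Proof.* Start from the corresponding linear problem in Theorem 2.2, and keep $T(0,0)=T_0$. Fix an inner product $(\cdot\mid\cdot)$ on $X$. For $x\ne0$ let $T(x,x)$ consist of the single operator
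$$d\mapsto\frac{(x\mid d)}{\kappa(x)}\,e,\qquad \kappa(x)=\max_{y\in E}(x\mid x-y)>0.\tag{6}$$
At such points $\varphi(x)=-1$, $\delta(x)=0$ and $M(x)=1$. Hence the stated inequalities hold throughout $E$.

Conditions (i) and (ii) are clear. Since $0$ is a weak solution, the set in (iii) equals $\{x\in E:(x\mid y-x)\ge0\}$, which is closed. □

**Example 3.1.** Let $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$, $E=K(x)=[-1,1]^2$, $\eta(y,x)=y-x$ and $h=0$. Define $T(x,x)$ by (6) for $x\ne0$, and put
$$T(0,0)=\operatorname{co}\{t_1,t_2\},\qquad t_1(d_0,d_1)=(d_1,d_0),\qquad t_2(d_0,d_1)=(d_0,-d_1).$$
The origin is a weak solution: use $t_1$ when $d_1\ge0$ and $t_2$ otherwise. However, $\mu t_1+(1-\mu)t_2$ has determinant $-\mu^2-(1-\mu)^2\ne0$, so it maps some point of $E$ into $-\operatorname{int}C$. Thus the origin is not a solution, and by (6) no other point is one.

This is the construction of Theorem 2.2(b) with $c_1=(1,0)$ and $c_2=(0,1)$. Together with (3), it gives $\max_E\varphi=-1/2$.

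**Remark 3.1.** Example 3.1 satisfies hypotheses (i)–(vi) of [Long and Huang 2008, Theorem 3.1]. To make $\eta$ take values in $E$, as that paper requires, replace $\eta$ by $\eta/2$ and $T$ by $2T$. That theorem therefore fails as stated, even for compact convex operator values. The mapping $T$ is discontinuous at the origin, which those hypotheses permit.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, an exact solution exists if $\dim E\le1$ or $\dim Y=1$. For every finite $n\ge2$ and every $(Y,C,e)$ with $\dim Y\ge2$, there is a problem in $n$ variables that satisfies these hypotheses and has no solution.*

*Proof.* In the first case $\theta=0$, by $J_1=0$ and Proposition 2.1(c). In the second, $J_n\ge1/2$ by Proposition 2.1(b), and Theorem 3.2(a) applies with $\varepsilon<1/2$. □

## References

[Amir 1985] D. Amir, "On Jung's constant and related constants in normed linear spaces", *Pacific J. Math.* **118** (1985), 1–15.

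[Basilico et al. 2017] N. Basilico, A. Celli, G. De Nittis, and N. Gatti, "Team-maxmin equilibrium: efficiency bounds and algorithms", in *Proc. 31st AAAI Conference on Artificial Intelligence*, 2017.

[Bertsimas et al. 2011] D. Bertsimas, V. Goyal, and X. A. Sun, "A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization", *Math. Oper. Res.* **36** (2011), 24–54.

[Browder 1968] F. E. Browder, "The fixed point theory of multi-valued mappings in topological vector spaces", *Math. Ann.* **177** (1968), 283–301.

[Fan 1953] K. Fan, "Minimax theorems", *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.

[Giannessi 1980] F. Giannessi, "Theorems of alternative, quadratic programs and complementarity problems", pp. 151–186 in *Variational inequalities and complementarity problems*, Wiley, Chichester, 1980.

[Giesy 1966] D. P. Giesy, "On a convexity condition in normed linear spaces", *Trans. Amer. Math. Soc.* **125** (1966), 114–146.

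[Göpfert et al. 2003] A. Göpfert, H. Riahi, C. Tammer, and C. Zălinescu, *Variational methods in partially ordered spaces*, Springer, New York, 2003.

[Grünbaum 1963] B. Grünbaum, "Measures of symmetry for convex sets", *Proc. Sympos. Pure Math.* **7** (1963), 233–270.

[Hiriart-Urruty and Lemaréchal 2001] J.-B. Hiriart-Urruty and C. Lemaréchal, *Fundamentals of convex analysis*, Springer, Berlin, 2001.

[Konnov and Yao 1997] I. V. Konnov and J. C. Yao, "On the generalized vector variational inequality problem", *J. Math. Anal. Appl.* **206** (1997), 42–58.

[Li and He 2005] J. Li and Z.-Q. He, "Gap functions and existence of solutions to generalized vector variational inequalities", *Appl. Math. Lett.* **18** (2005), 989–1000.

[Long and Huang 2008] X. J. Long and N. J. Huang, "Gap functions and existence of solutions for generalized vector quasivariational inequalities", *Involve* **1**:2 (2008).

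[Mastroeni et al. 2009] G. Mastroeni, B. Panicucci, M. Passacantando, and J.-C. Yao, "A separation approach to vector quasi-equilibrium problems: saddle point and gap function", *Taiwanese J. Math.* **13** (2009), 657–673.

[Matsumoto and Kimura 2018] K. Matsumoto and G. Kimura, "Information storing yields a point-asymmetry of state space in general probabilistic theories", preprint, 2018, arXiv:1802.01162.

[Pisier 1973] G. Pisier, "Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$", *C. R. Acad. Sci. Paris Sér. A* **277** (1973), 991–994.

[Pisier 1981] G. Pisier, "Remarques sur un résultat non publié de B. Maurey", *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5, École Polytechnique, Palaiseau, 1981.

[von Stengel and Koller 1997] B. von Stengel and D. Koller, "Team-maxmin equilibria", *Games Econom. Behav.* **21** (1997), 309–321.

[Yang and Yao 2002] X. Q. Yang and J. C. Yao, "Gap functions and existence of solutions to set-valued vector variational inequalities", *J. Optim. Theory Appl.* **115** (2002), 407–417.
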